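# The Complexity of a Logic for Policy Based Resource Exchanges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contractual Exchange Logic (CEL) expresses circular agreements among agents as proofs. Ceragioli, Degano, Galletta and Viganò showed that validity of its initial sequents is decidable, using Petri net reachability. We prove that the problem is NP-complete, with or without the cut rule, and that the same holds for all sequents with a state on the right. We then add quantifiers over the agents and resources listed in the input, Boolean guards, choice, nested exponentials and binary quantities. We also allow processes that create, destroy and transform resources, with numbers of inputs and outputs drawn from a fixed finite set of shapes. Without cut, validity remains NP-complete. With cut, it is NP-complete, PSPACE-complete or Ackermann-complete, according to an explicit condition on the shapes.

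## 1 Introduction

Agents who trade resources can state in advance what they offer and what they want in return. A platform must then combine these policies into an agreement. This is harder than matching offers in pairs, because agreements can be circular and no resource may be spent twice.

Ceragioli, Degano, Galletta and Viganò [5] reduce this task to proof search in CEL, a linear logic with a contractual implication. Their main technical result is that validity of initial sequents is decidable, with or without the cut rule [5, Theorem 7 and Corollary 10]. Their procedure computes a Hilbert basis and then calls an algorithm for Petri net reachability, a problem that is Ackermann-complete in general. They state no complexity bound. As future work they propose quantifiers, disjunction and negation in policies, and the creation, disposal and transformation of resources.

Our first contribution is the exact complexity of CEL. Validity is NP-complete, with or without cut, for sequents with a state on the right and an arbitrary left side. Hardness already holds for two kinds of resources and single agents who offer one item for one item.

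Our second contribution is a classification for a much more concise language. Policies may quantify over the finitely many agents and resources listed in the input, test Boolean conditions on them, offer alternatives and set quotas in binary. These constructs can be nested freely with the exponential $!$. A process may consume $i$ resources and produce $j$, for any *shape* $(i,j)$ in a fixed finite set $S$ containing $(1,1)$. Call the shape a *join* if $i\ge2$ and $j\ge1$, and a *fork* if $i\ge1$ and $j\ge2$. Call $S$ *monotone* if all its shapes have $i\le j$, or all have $i\ge j$. Validity then has the following complexity.

| Shapes in $S$ | Without cut | With cut |
|---|---|---|
| no join, or no fork | NP-complete | NP-complete |
| a join and a fork, monotone | NP-complete | PSPACE-complete |
| a join and a fork, not monotone | NP-complete | Ackermann-complete |

The main difficulty lies in the upper bounds. A quantified policy has exponentially many instances, and nested quotas and exponentials make them depend on each other. We show that polynomially many distinct instances always suffice.

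We also correct the correspondence between the cut rule and debts stated in [5, Corollary 9], one direction of which needs an additional hypothesis.

Section 2 gives examples and Section 3 recalls exchange environments. Section 4 defines the logic and treats the cut-free case, and Section 5 adds the cut rule. Sections 6 and 7 discuss related work and conclude. All proofs are given in full in the appendices.

## 2 Working examples

As in [5], the agents Alice, Bob and Carl ($\mathtt A,\mathtt B,\mathtt C$) trade kiwis, lemons and mandarins ($\mathtt k,\mathtt l,\mathtt m$). The atom $r@a$ stands for one copy of $r$ held by $a$. The transfer $a\xmapsto{r}b$ is the process $r@a\multimap r@b$. We write $\delta\twoheadrightarrow\delta'$ for the linear contractual implication, which promises $\delta'$ in return for $\delta$.

**Example 1.** Alice will deal with at most ten of her friends. She sells them any number of kiwis, each for a lemon or for two mandarins, and anybody may pay. Her policy is

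$$\Big(I\mathbin{\&}\forall x.\,\langle \mathit{friend}(\mathtt A,x)\rangle\ !\,\forall y.\,(\theta_1\mathbin{\&}\theta_2)\Big)^{10},$$

where

$$\theta_1=(y\xmapsto{\mathtt l}\mathtt A)\twoheadrightarrow(\mathtt A\xmapsto{\mathtt k}x),\qquad \theta_2=(y\xmapsto{\mathtt m}\mathtt A)^2\twoheadrightarrow(\mathtt A\xmapsto{\mathtt k}x).$$

The contracts under $!$ become available for a friend $x$ only after one of the ten places has been assigned to $x$.

**Example 2.** Harvesting a kiwi, $I\multimap\mathtt k@\mathtt A$, has shape $(0,1)$, and eating one has shape $(1,0)$. Packing a basket, $\mathtt k@\mathtt A\otimes\mathtt l@\mathtt A\multimap\mathtt{basket}@\mathtt A$, is a join of shape $(2,1)$. Unpacking it is a fork of shape $(1,2)$. With cut, allowing only one of the last two shapes keeps validity in NP, while allowing both makes it Ackermann-complete.

**Example 3.** Alice owns the only lemon and Carl the only kiwi. There are two rules. Alice gives Bob a lemon and a kiwi if he gives her a kiwi. Bob gives Alice a kiwi if she gives him a lemon and a kiwi. Together these rules move the lemon to Bob, and the two kiwi transfers cancel. However, neither kiwi transfer can take place first. We return to this example in Section 5.

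## 3 Exchange Environments

We recall the model of [5]. The finite nonempty sets $\mathcal A$ of agents and $\mathcal R$ of resources are always listed in the input. We identify multisets with vectors of natural numbers.

An *allocation* $st$ is a multiset of atoms $r@a$. An *exchange* is a multiset of transfers between distinct agents. A *rule* $exc\triangleleft exc'$ of a coalition $C\subseteq\mathcal A$ offers $exc$, whose senders are in $C$, in return for $exc'$, whose receivers are in $C$. A *policy* is a finite set of rules. An exchange $e$ is an *agreement* if, for some multiset of rules from the policies, both the sum of the offers and the sum of the requests equal $e$.

For a multiset $e$ of transfers, or of more general processes, let $\mathrm{pre}(e)$ and $\mathrm{post}(e)$ be the multisets of all its inputs and of all its outputs.

**Definition 1 (Steps and Runs).** Let $m,m'$ be multisets of atoms, also called *markings*. The *state equation* is

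$$m'=m-\mathrm{pre}(e)+\mathrm{post}(e).\tag{1}$$

There is a *step* $m\xrightarrow{e}m'$ if (1) holds and $\mathrm{pre}(e)\le m$. There is a *run* $m\overset{e}{\Rightarrow}m'$ if the elements of $e$ can be ordered as $\pi_1,\dots,\pi_\ell$ so that $m\xrightarrow{\pi_1}\cdots\xrightarrow{\pi_\ell}m'$.

Every step is a run, and every run satisfies (1). Steps and runs are both closed under addition of the triples $(m,e,m')$.

The transitions of an exchange environment are the steps between allocations. The transitions *with debts* of [5, Definition 12] are the triples $(st,e,st')$ satisfying (1), since the other condition in that definition follows from $st'\ge0$.

## 4 A Logic for Concise Policies

### 4.1 Contractual Exchange Logic with Quantifiers and Choice

Fix a finite set $S\subseteq\mathbb N^2$ containing $(1,1)$. It is not part of the input. In an atom $r@a$, each of $r$ and $a$ may now be a constant or a variable of the appropriate sort. A *guard* $g$ is a Boolean combination of equalities and of membership tests in relations given as tables in the input.

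**Definition 2 (CEL($S$) Formulas).** With $p,q$ ranging over atoms, *states* $\sigma$, *processes* $\pi$, *bundles* $\delta$ and *policy formulas* $\gamma$ are given by

$$\begin{aligned}
\sigma&::=I\mid p\mid\sigma\otimes\sigma\\
\pi&::=p_1\otimes\dots\otimes p_i\multimap q_1\otimes\dots\otimes q_j\qquad\text{for }(i,j)\in S\\
\delta&::=I\mid\pi\mid\delta\otimes\delta\\
\gamma&::=I\mid\pi\mid\delta\twoheadrightarrow\delta\mid\gamma\otimes\gamma\mid\ !\gamma\mid\gamma\mathbin{\&}\gamma\mid\forall x.\gamma\mid\langle g\rangle\gamma .
\end{aligned}$$

Products inside a process have a fixed bracketing, and the empty product is $I$. Outside processes, the product of $k$ copies of $\phi$ may be written as the *power* $\phi^k$, with $k$ in binary.

We write $[\sigma]$ for the multiset of atoms of $\sigma$, and $[\delta]$ for the multiset of processes of $\delta$. Below, $\Phi$ is a multiset of closed states and policy formulas, and $\Sigma$ is a multiset of closed states. The rules of [5] are

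$$\frac{}{\phi\vdash\phi}\,(\text{Ax})\qquad\frac{}{\vdash I}\,(I\text{-right})\qquad\frac{\Phi\vdash\phi}{I,\Phi\vdash\phi}\,(I\text{-left})$$

$$\frac{\phi,\phi',\Phi\vdash\phi''}{\phi\otimes\phi',\Phi\vdash\phi''}\,(\otimes\text{-left})\qquad\frac{\Phi\vdash\phi\quad\Phi'\vdash\phi'}{\Phi,\Phi'\vdash\phi\otimes\phi'}\,(\otimes\text{-right})$$

$$\frac{\Phi\vdash\phi}{!\gamma,\Phi\vdash\phi}\,(\text{Weak})\qquad\frac{!\gamma,!\gamma,\Phi\vdash\phi}{!\gamma,\Phi\vdash\phi}\,(\text{Cont})\qquad\frac{\gamma,\Phi\vdash\phi}{!\gamma,\Phi\vdash\phi}\,(!\text{-left})$$

$$\frac{\Sigma\vdash\sigma}{\Sigma,\sigma\multimap\sigma'\vdash\sigma'}\,(\multimap\text{-left})\qquad\frac{\delta\vdash\delta'\quad\delta'\vdash\delta\quad\Phi,\delta'\vdash\sigma}{\Phi,\delta\twoheadrightarrow\delta'\vdash\sigma}\,(\twoheadrightarrow\text{-left})$$

$$\frac{\Phi,\ \delta_1\otimes\delta_2\twoheadrightarrow\delta_1'\otimes\delta_2'\vdash\sigma}{\Phi,\ \delta_1\twoheadrightarrow\delta_1',\ \delta_2\twoheadrightarrow\delta_2'\vdash\sigma}\,(\twoheadrightarrow\text{-split}).$$

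CEL($S$) has four more rules:

$$\frac{\gamma_i,\Phi\vdash\sigma}{\gamma_1\mathbin{\&}\gamma_2,\Phi\vdash\sigma}\qquad\frac{\gamma\{c/x\},\Phi\vdash\sigma}{\forall x.\gamma,\Phi\vdash\sigma}\qquad\frac{\gamma,\Phi\vdash\sigma}{\langle g\rangle\gamma,\Phi\vdash\sigma}\qquad\frac{\Phi\vdash\sigma}{\Phi\vdash\sigma'}\,(\text{Perm}).$$

Here $i\in\{1,2\}$, the constant $c$ has the sort of $x$, the guard $g$ is true, and $[\sigma]=[\sigma']$. The rule (Perm) lets a cut-free proof rearrange the outputs of a process. The cut rule of [5], used only when we say so, is

$$\frac{\Phi\vdash\sigma\quad\Phi',\sigma\vdash\phi}{\Phi,\Phi'\vdash\phi}\,(\text{Cut}).$$

The *validity problem* asks whether a given sequent $\Phi\vdash\sigma$, with $\sigma$ a closed state, is provable.

Every CEL formula is a formula of CEL($\{(1,1)\}$) without choice, quantifiers or guards. A CEL sequent $\Phi\vdash\sigma$ is *initial* if all its processes and contracts occur under $!$. A rule $exc\triangleleft exc'$ is encoded as $!(\delta'\twoheadrightarrow\delta)$ with $[\delta]=exc$ and $[\delta']=exc'$. The *sequent of* some policies and two allocations $st,st'$ has the encoded rules and $st$ on the left, and $st'$ on the right.

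### 4.2 Characterizing Validity

Let $P$ be the set of all closed processes. Its size is polynomial in the input, because $S$ is fixed. We interpret a formula as a set of pairs recording what is requested and what is offered.

**Definition 3 (Denotation).** For closed formulas, define subsets of $\mathbb N^P\times\mathbb N^P$ by

$$\begin{aligned}
[\![I]\!]=[\![\sigma]\!]&=\{0\}, & [\![\pi]\!]&=\{(\pi,\pi)\},\\
[\![\delta\twoheadrightarrow\delta']\!]&=\{([\delta],[\delta'])\}, & [\![\gamma\otimes\gamma']\!]&=[\![\gamma]\!]+[\![\gamma']\!],\\
[\![\gamma\mathbin{\&}\gamma']\!]&=[\![\gamma]\!]\cup[\![\gamma']\!], & [\![\forall x.\gamma]\!]&=\textstyle\bigcup_c[\![\gamma\{c/x\}]\!].
\end{aligned}$$

The set $[\![\,!\gamma]\!]$ consists of all finite sums of elements of $[\![\gamma]\!]$, including $0$. The set $[\![\langle g\rangle\gamma]\!]$ is $[\![\gamma]\!]$ if $g$ is true, and is empty otherwise. Finally, $[\![\Phi]\!]$ is the sum of the denotations of the members of $\Phi$, and $\mathrm{tok}(\Phi)$ is the sum of $[\sigma]$ over the states $\sigma$ in $\Phi$.

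If $\Phi$ encodes some policies, then $e$ is an agreement exactly when $(e,e)\in[\![\Phi]\!]$. The next theorem therefore generalizes [5, Theorem 8].

**Theorem 1 (Validity).** *A sequent $\Phi\vdash\sigma$ is valid in CEL($S$) if and only if some $e\in\mathbb N^P$ satisfies*

$$(e,e)\in[\![\Phi]\!]\qquad\text{and}\qquad\mathrm{tok}(\Phi)\xrightarrow{e}[\sigma].$$

*It is valid with (Cut) if and only if the same holds with a run in place of the step. In both cases, a valid CEL sequent $\Phi\vdash\sigma$ has a proof that uses only the rules of [5].*

The last sentence says that the extension is conservative. Our upper bounds thus apply to CEL as originally defined.

### 4.3 Deciding Validity

We first show that membership in a denotation has short certificates.

**Lemma 2 (Sparse Certificates).** *Given a closed policy formula $\gamma$ and a vector $v$ in binary, deciding whether $v\in[\![\gamma]\!]$ is in NP.*

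A certificate records how often each instance of each subformula is used. If a quantifier is instantiated in too many ways, there are many independent ways to replace one instance by another. Some combination of these replacements leaves $v$ unchanged and can be applied in either direction. This is impossible for a lexicographically least certificate. The argument adapts that of Eisenbrand and Shmonin [9] from integer cones to nested formulas.

**Lemma 3 (Linear Constraints).** *Given $\Phi$ and a system of linear inequalities with integer coefficients in binary, deciding whether some solution $e\in\mathbb N^P$ has $(e,e)\in[\![\Phi]\!]$ is in NP.*

A matching lower bound holds for very simple policies.

**Theorem 4 (Hardness).** *Validity of initial CEL sequents is NP-hard, with or without (Cut). This holds for the sequents of exchange environments with two kinds of resources, singleton coalitions, rules that offer one transfer for one transfer, and no powers.*

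Two kinds of resources are necessary here, unless P = NP. With only one kind, such rules make every agent receive as much as she gives, so the sequent is valid exactly when $st=st'$.

Being a step is a system of linear inequalities on $e$. Theorem 1, Lemma 3 and Theorem 4 therefore give the following.

**Theorem 5 (Complexity without Cut).** *For every fixed finite $S\ni(1,1)$, validity in CEL($S$) is NP-complete.*

## 5 Adding the cut rule

With (Cut), the output of one process can be the input of another, and the shapes begin to matter. We use the terms join, fork and monotone as in Section 1. A single shape, such as $(2,2)$, can be both a join and a fork. Ackermann-completeness is meant with respect to primitive recursive reductions.

**Theorem 6 (Complexity with Cut).** *For every fixed finite $S\ni(1,1)$, validity in CEL($S$) with (Cut) is*

1. *NP-complete, if $S$ has no join or has no fork;*
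2. *PSPACE-complete, if $S$ has a join and a fork and is monotone;*
3. *Ackermann-complete, if $S$ has a join and a fork and is not monotone.*

In the first case, whether a solution of the state equation is a run depends only on which processes it uses, so Lemma 3 applies. In the second case, there are only exponentially many relevant markings, and balancing the contracts still requires only exponentially long runs. In the third case, the processes simulate arbitrary vector addition systems.

Taking $S=\{(1,1)\}$ and using Theorems 1 and 4, we obtain the sharp form of the decidability results of [5].

**Corollary 7 (CEL Complexity).** *Validity of CEL sequents $\Phi\vdash\sigma$ is NP-complete, with or without (Cut). The same holds for initial sequents, and it does not matter whether quantities are written in unary or in binary.*

We now turn to debts. According to [5, Corollary 9], a sequent of policies and allocations is valid with (Cut) exactly when some agreement labels a corresponding transition with debts. Example 3 refutes one direction. Its agreements are the multiples of

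$$e=\{\mathtt A\xmapsto{\mathtt l}\mathtt B,\ \mathtt A\xmapsto{\mathtt k}\mathtt B,\ \mathtt B\xmapsto{\mathtt k}\mathtt A\},$$

and $e$ labels a transition with debts that gives Bob the lemon. No nonzero multiple of $e$ labels a run, because the only kiwi stays with Carl. By Theorem 1, the sequent is not valid with (Cut).

Call an exchange *backed* in $st$ if every agent who sends a resource $r$ either owns a copy of $r$ in $st$, or is reached from such an owner by a chain of transfers of $r$ in the exchange.

**Corollary 8 (Debts).** *The sequent of some policies and allocations $st,st'$ is valid with (Cut) if and only if an agreement backed in $st$ labels a transition with debts from $st$ to $st'$. Deciding whether some agreement, backed or not, labels such a transition is also NP-complete.*

## 6 Related Work

**Logics of resources and contracts.** The closest work is [5], from which we take the model, the rules and the idea of balancing contracts by linear equations. The proofs built in Appendix A follow its normal forms. The same authors study the policy language MuAC, which has agent variables and relational conditions, together with a decidable logic for it [6, 7]. We know of no earlier complexity classification for these logics. Contractual implication is due to Bartoletti and Zunino [4], and Bartoletti et al. [3] study debts in nets and in linear logic. The connection between Horn fragments of linear logic and Petri nets is due to Kanovich [13].

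**Restricted Petri nets.** Esparza [10] characterized the runs of nets whose transitions have one input, and proved that their reachability problem is NP-complete. We use his characterization. Reachability is PSPACE-complete for nets that preserve the number of tokens [12], and Ackermann-complete in general [8, 16, 17]. Restrictions on the numbers of inputs and outputs have also been studied for chemical reaction networks [1, 2]. Our PSPACE and Ackermann lower bounds are padded versions of these known results. Our upper bounds must additionally handle the constraint $(e,e)\in[\![\Phi]\!]$, whose direct expansion has exponential size.

**Sparse solutions and Parikh images.** Besides [9], we use Papadimitriou's bound for integer programs [18] and the standard decomposition of walks into cycles, as in Kopczyński and To [15]. Hague, Jeż and Lin [11] obtain small descriptions of Parikh images over large symbolic alphabets, which is close in spirit to Lemma 2. In that lemma, quantifiers also occur above and between repetitions, so the control structure itself expands exponentially.

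## 7 Conclusions and future work

We showed that validity in CEL is NP-complete, with or without cut. Over finite listed sets of agents and resources, quantifiers, guards, choice and binary quotas do not raise this complexity. Without cut, neither do processes of bounded shape. With cut, Theorem 6 determines the complexity for every fixed finite set of shapes containing $(1,1)$.

Our disjunction is a choice made by whoever assembles the agreement, and our negation occurs only in guards. We have not treated adversarial choice, negative conditions on transfers, infinite populations of agents, or sequents whose right side is not a state.

## References

[1] R. M. Alaniz et al. Reachability in restricted chemical reaction networks. arXiv:2211.12603.

[2] D. Bajaj et al. Reachability with restricted reactions in inhibitory chemical reaction networks. arXiv:2604.17510.

[3] M. Bartoletti, P. Degano, P. Di Giamberardino, R. Zunino. Debits and credits in Petri nets and linear logic. In *Logic, Rewriting, and Concurrency*, 2015.

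[4] M. Bartoletti, R. Zunino. A calculus of contracting processes. *LICS*, 2010.

[5] L. Ceragioli, P. Degano, L. Galletta, L. Viganò. A logic for policy based resource exchanges in multiagent systems. *ECAI*, 2024. arXiv:2408.09516.

[6] L. Ceragioli, P. Degano, L. Galletta, L. Viganò. Policies for fair exchanges of resources. arXiv:2410.21214.

[7] L. Ceragioli, L. Galletta, P. Degano, L. Viganò. Automatic fair exchanges. arXiv:2207.12326.

[8] W. Czerwiński, Ł. Orlikowski. Reachability in vector addition systems is Ackermann-complete. *FOCS*, 2021.

[9] F. Eisenbrand, G. Shmonin. Carathéodory bounds for integer cones. *Operations Research Letters* 34, 2006.

[10] J. Esparza. Petri nets, commutative context-free grammars, and basic parallel processes. *Fundamenta Informaticae* 31, 1997.

[11] M. Hague, A. Jeż, A. W. Lin. Parikh's theorem made symbolic. *POPL*, 2024. arXiv:2311.03901.

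[12] N. D. Jones, L. H. Landweber, Y. E. Lien. Complexity of some problems in Petri nets. *Theoretical Computer Science* 4, 1977.

[13] M. I. Kanovich. Linear logic as a logic of computations. *Annals of Pure and Applied Logic* 67, 1994.

[14] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, 1972.

[15] E. Kopczyński, A. W. To. Parikh images of grammars: complexity and applications. *LICS*, 2010.

[16] J. Leroux. The reachability problem for Petri nets is not primitive recursive. *FOCS*, 2021.

[17] J. Leroux, S. Schmitz. Reachability in vector addition systems is primitive-recursive in fixed dimension. *LICS*, 2019.

[18] C. H. Papadimitriou. On the complexity of integer programming. *Journal of the ACM* 28, 1981.

## Appendix A. Validity

We first deal with the two side premises of ($\twoheadrightarrow$-left).

**Lemma 9.** *With or without (Cut), both $\delta\vdash\delta'$ and $\delta'\vdash\delta$ are provable if and only if $[\delta]=[\delta']$.*

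*Proof.* If $[\delta]=[\delta']$, decompose the left side by ($\otimes$-left) and ($I$-left). Then build the right side by (Ax), ($I$-right) and ($\otimes$-right).

For the converse, consider a provable sequent made only of states and bundles. We claim that every process occurs on the right at most as often as on the left. The last rule of the proof is (Ax), an $I$ rule, a $\otimes$ rule, ($\multimap$-left), (Perm) or (Cut), and its premises are again made of states and bundles. The claim is trivial when the right side is a state. It holds for (Ax) and is preserved by the $I$ and $\otimes$ rules. For (Cut) it follows from the right premise, since the cut formula contains no process. Applying the claim to both sequents gives $[\delta]=[\delta']$. ∎

### A.1 Correctness

*Proof of Theorem 1, from proofs to steps and runs.* We use induction on the proof of $\Phi\vdash\sigma$.

- For (Ax) and ($I$-right), take $e=0$. For (Perm), keep the witness of the premise.
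- Consider (Weak), (Cont), ($\twoheadrightarrow$-split), and the left rules for $I$, $\otimes$, $!$, $\&$, $\forall$ and guards. Each preserves $\mathrm{tok}$, and the denotation of the left side of the premise is contained in that of the conclusion. The same witness works.
- For ($\twoheadrightarrow$-left), Lemma 9 gives $[\delta]=[\delta']$. Hence $[\![\delta\twoheadrightarrow\delta']\!]=[\![\delta']\!]$, and the witness of the third premise works.
- For ($\otimes$-right), both premises have a state on the right. Add their witnesses.
- For ($\multimap$-left), we have $[\![\Sigma]\!]=\{0\}$, so the induction hypothesis gives $\mathrm{tok}(\Sigma)=[\sigma]$. Take for $e$ the single process $\sigma\multimap\sigma'$.

These cases apply to steps and to runs alike. For (Cut) with cut formula $\sigma_1$, the premises give runs

$$\mathrm{tok}(\Phi)\overset{e_1}{\Rightarrow}[\sigma_1]\qquad\text{and}\qquad\mathrm{tok}(\Phi')+[\sigma_1]\overset{e_2}{\Rightarrow}[\sigma].$$

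Add $\mathrm{tok}(\Phi')$ to every marking of the first run and concatenate. Then $e_1+e_2$ is a witness for the conclusion. ∎

### A.2 Completeness

*Proof of Theorem 1, from steps and runs to proofs.* For every $v\in[\![\gamma]\!]$, the left rules, read upwards, can replace $\gamma$ by a multiset of processes and contracts with denotation $\{v\}$. This follows by induction on $\gamma$. For $!\gamma'$ and $v=v_1+\dots+v_k$, use (Weak) if $k=0$. Otherwise use (Cont) $k-1$ times and ($!$-left) $k$ times, and apply the induction hypothesis to each $v_i$. For $I$, $\otimes$, $\&$, $\forall$ and guards, use the corresponding left rule.

Apply this to $(e,e)\in[\![\Phi]\!]$. Let $f$ be the multiset of the resulting processes outside contracts. Let $q$ and $o$ be the total request and the total offer of the resulting contracts. Then $(f+q,f+o)=(e,e)$, so $q=o$. If there are contracts, merge them by ($\twoheadrightarrow$-split) and apply ($\twoheadrightarrow$-left), whose side premises hold by Lemma 9. Now decompose all products and remove all occurrences of $I$ on the left. It remains to prove $e,m\vdash\sigma$, where $m=\mathrm{tok}(\Phi)$ and both multisets are read as multisets of formulas.

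Suppose that $m\xrightarrow{e}[\sigma]$. Since $\mathrm{pre}(e)\le m$, we can give each occurrence of a process in $e$ its own input atoms from $m$. These atoms prove its input product, so ($\multimap$-left) proves its output product. Each unused atom proves itself by (Ax). Combine these proofs by ($\otimes$-right), or use ($I$-right) if there are none. By (1), the resulting right side has the same atoms as $\sigma$, and (Perm) finishes the proof.

Suppose instead that $m\overset{e}{\Rightarrow}[\sigma]$ through $\pi_1,\dots,\pi_\ell$. If $\ell=0$, this is a step. Otherwise choose states $\sigma_1,\dots,\sigma_\ell=\sigma$ representing the successive markings. The previous paragraph gives proofs of $\pi_1,m\vdash\sigma_1$ and, after decomposing $\sigma_{i-1}$, of $\pi_i,\sigma_{i-1}\vdash\sigma_i$ for $i\ge2$. Join them by (Cut).

For a CEL sequent, every process has one output atom. The proofs that we combined by ($\otimes$-right) then correspond one to one to the atom occurrences of the target state. We can combine them following its bracketing, using ($I$-right) for each occurrence of $I$. So (Perm) is not needed, and only formulas and rules of [5] occur. ∎

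## Appendix B. Certificates

Let $N\ge2$ be the size of the input, and let $d=2|P|$. *Exponential* means bounded by $2^{\mathrm{poly}(N)}$. The product of the exponents along any path in a formula is at most $2^N$. The vectors $[\sigma]$ and $[\delta]$ can be computed in binary in polynomial time.

### B.1 Few Instances Suffice

Consider the syntax tree of $\gamma$ as written. Powers are unary nodes, and the leaves are $I$, processes and contracts. We call its $O(N)$ nodes *positions*.

The *instance tree* $T$ has one node for each position and each assignment of constants to the quantifiers strictly above it, except that we delete everything below a false guard. Thus a $\forall$-node has one child per constant, and a guard node has one child if the guard is true and none otherwise. A node $u$ determines a closed formula $\gamma_u$ and a subtree $T_u$.

A *count* on $T_u$ is a map $x:T_u\to\mathbb N$ that satisfies the following conditions at each node $w$.

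- At a $\otimes$-node, both children have value $x(w)$.
- At a $k$-th power, the child has value $k\,x(w)$.
- At a $\&$-node, $\forall$-node or guard node, the values of the children sum to $x(w)$.
- At a $!$-node, the child has value $0$ if $x(w)=0$.

A *unit* on $T_u$ is a count with $x(u)=1$. The *weight* $\mathrm{wt}(x)\in\mathbb N^d$ is $\sum_w x(w)v_w$, where $w$ ranges over the nodes at leaf positions and $[\![\gamma_w]\!]=\{v_w\}$. Counts are closed under addition, and weight extends linearly to all integer-valued maps.

**Lemma 10.** *A count $x$ on $T_u$ is a sum of $x(u)$ units. The weights of the units on $T_u$ are exactly the elements of $[\![\gamma_u]\!]$.*

*Proof.* If $x(u)=0$, the conditions force $x=0$. Otherwise we use induction on $T_u$, the case of a leaf position being trivial. Decompose the counts below the children of $u$ into units. At a $\otimes$-node, pair the units of the two children. At a $k$-th power, arrange the units of the child in $x(u)$ groups of $k$. At a $\&$-node, $\forall$-node or guard node, each unit of a child gives one unit of $u$. At a $!$-node, put the whole count of the child into one unit of $u$, and let the other units be zero below $u$. This proves the first statement.

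Consequently, a unit at $u$ amounts to one unit of each child for $\otimes$, and to a sum of $k$ units of the child for a $k$-th power. It amounts to one unit of one child for $\&$, $\forall$ and guards, and to any finite sum of units of the child for $!$. These are the clauses of Definition 3, so the second statement follows by induction. ∎

*Proof of Lemma 2.* Suppose that $v\in[\![\gamma]\!]$, and let $M=\max(1,\|v\|_1)$. Order the nodes of $T$ arbitrarily. Let $x$ be the lexicographically least unit on $T$ of weight $v$. It exists by Lemma 10, since the lexicographic order on $\mathbb N^T$ is a well-order. Call a node $u$ *active* if $x(u)>0$. The parent of an active node is active.

*The values are small.* Let $c$ be the child of a $!$-node, and decompose the restriction of $x$ to $T_c$ into $x(c)$ units. If one of them had weight $0$, subtracting it from $x$ would give a smaller unit on $T$ of weight $v$. All weights are nonnegative, so $x(c)\le M$. Every other child has a value at most that of its parent, multiplied by the exponent if the parent is a power. Hence all values are at most $M2^N$.

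*Few nodes are active.* Fix a $\forall$-position. For each node at that position, group its active children into as many disjoint pairs as possible. Let $(c_1,c_1'),\dots,(c_K,c_K')$ be all the pairs obtained. These $2K$ nodes have the same depth, so their subtrees are disjoint.

For each such node $c$, choose a unit $z_c$ from a decomposition of the restriction of $x$ to $T_c$, and extend it by zero to $T$. Its weight lies in $\{0,\dots,M\}^d$. Put $y_i=z_{c_i}-z_{c_i'}$.

For every $\varepsilon\in\{-1,0,1\}^K$, the map $x+\sum_i\varepsilon_iy_i$ is a unit on $T$. Indeed, on each of the disjoint subtrees we add a unit, remove one unit of a decomposition, or change nothing, so we still have a count there. The sum of the values at $c_i$ and $c_i'$ is unchanged, so the condition at their parent still holds. No other value changes.

The weights of the $2^K$ subset sums of $y_1,\dots,y_K$ lie in $\{-KM,\dots,KM\}^d$. Suppose that $2^K>(2KM+1)^d$. Then two different subsets have the same weight. Their difference is a map $y=\sum_i\varepsilon_iy_i$ of weight $0$, and $y\ne0$ because $y(c_i)=\varepsilon_i$. Both $x+y$ and $x-y$ are units of weight $v$, and one of them is lexicographically smaller than $x$. This is a contradiction. Therefore

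$$2^K\le(2KM+1)^d,\qquad\text{and so}\qquad K\le K_0=O\big(d\log(2dM)\big).$$

An active $\forall$-node with $j$ active children contributes $\lfloor j/2\rfloor\ge(j-1)/2$ pairs. So the number of active nodes grows by at most $2K_0$ from a $\forall$-position to the position below it. From any other position to a position directly below it, the number does not grow. Each position therefore has $O(NK_0)$ active nodes, and $T$ has $O(N^2K_0)$.

*The certificate.* List the active nodes with their values in binary. Each node is described by a position and at most $N$ constants, so the list has polynomial size. The verifier treats unlisted nodes as having value $0$. It checks that the root has value $1$, that each listed node belongs to $T$ and has its parent listed, that the conditions hold at the listed nodes, and that the weight is $v$. This takes polynomial time. An accepted list describes a unit of weight $v$, so $v\in[\![\gamma]\!]$ by Lemma 10. ∎

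### B.2 Small Multiplicities Suffice

In a directed graph whose edges carry vectors, the *weight* of a walk is the sum of the vectors along it. Parallel edges and loops are allowed.

**Lemma 11.** *From $\Phi$ one can compute in exponential time a graph $G_\Phi$, with vertices $s,t$ and with edge weights in $\mathbb N^d$ having exponential entries, such that $[\![\Phi]\!]$ is the set of weights of the walks from $s$ to $t$.*

*Proof.* Take the product of the policy formulas in $\Phi$. Expand quantifiers into finite choices and powers into products, leaving contracts as single leaves, and evaluate the guards. Each position is copied at most $N^N2^N$ times. Read the result as a regular expression whose letters are the vectors of the leaves: $\otimes$ is concatenation, $\&$ is union, $!$ is star, and a false guard is the empty language. Take the usual automaton of linear size for this expression, giving weight $0$ to its empty moves. ∎

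We use the following theorem of Papadimitriou [18]. Suppose a system of $h$ linear equations in $L$ unknowns has integer coefficients and right sides of absolute value at most $a$. If it has a solution in natural numbers, it has one with all entries at most $L(ha)^{2h+1}$.

**Lemma 12.** *Consider a graph with $Q$ vertices and weights in $\{-W,\dots,W\}^h$, where $W,h\ge1$. If there is a walk from $s$ to $t$ of weight $b\in\{-W,\dots,W\}^h$, then there is one of length at most $(2hQW)^{O(h)}$.*

*Proof.* Cut the walk at the first visit to each vertex. This gives at most $Q$ segments. Remove simple cycles from each segment until it has no repeated vertex. The remaining walk $\rho$ has length at most $Q^2$, and it still visits every vertex of the original walk.

The removed cycles have at most $L=(2QW+1)^h$ distinct weights, and $b$ minus the weight of $\rho$ is a sum of these weights. Apply Papadimitriou's theorem with $a=(Q^2+1)W$. It gives such a sum in which each weight is used at most $L(ha)^{2h+1}$ times. Insert corresponding cycles into $\rho$, which is possible because $\rho$ visits their vertices. The resulting walk has weight $b$ and length at most $Q^2+QL^2(ha)^{2h+1}$. ∎

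*Proof of Lemma 3.* We look for $v\in[\![\Phi]\!]$ whose two halves are equal and satisfy the given inequalities. Write all these conditions as $Av\le b$, with a polynomial number $h$ of rows.

In $G_\Phi$, replace each weight $w$ by $Aw$. Add a new vertex $t'$, an edge of weight $0$ from $t$ to $t'$, and a loop at $t'$ for each standard basis vector of $\mathbb Z^h$. A suitable $v$ exists exactly when some walk from $s$ to $t'$ has weight $b$. By Lemma 12 this walk can be taken of exponential length, so $v$ can be taken with exponential entries.

Guess $v$ in binary and check that $Av\le b$. Then verify $v\in[\![\Phi]\!]$ by applying Lemma 2 to the product of the policy formulas in $\Phi$. ∎

## Appendix C. Upper Bounds with Cut

Put $m=\mathrm{tok}(\Phi)$ and $m'=[\sigma]$. By Theorem 1, we must decide whether $m\overset{e}{\Rightarrow}m'$ for some $e$ with $(e,e)\in[\![\Phi]\!]$.

### C.1 No Join or No Fork

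We use Esparza's characterization, stated in our notation.

**Proposition 13** (Esparza [10]). *Suppose that every process in $e$ has exactly one input. Form the graph on atoms with an arc from the input of each process in $e$ to each of its outputs. For markings $m,m'$, we have $m\overset{e}{\Rightarrow}m'$ if and only if (1) holds and every input of a process in $e$ is reachable in this graph from an atom of $m$.*

*Proof of the upper bound in Theorem 6(1).* Suppose that $S$ has no join. Write $e=e_0+e_1+e_2$, where $e_0$ contains the processes without inputs and $e_2$ the remaining processes without outputs. Every process in $e_1$ has exactly one input. In a run, we can move the processes of $e_0$ to the beginning and those of $e_2$ to the end, since this only increases what is available to the others. Hence

$$m\overset{e}{\Rightarrow}m'\quad\text{if and only if}\quad m+\mathrm{post}(e_0)\overset{e_1}{\Rightarrow}m'+\mathrm{pre}(e_2).$$

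By Proposition 13, this is equivalent to (1) for $e$ together with a graph reachability condition. That condition depends only on $m$ and on the set $U$ of processes occurring in $e$. Guess $U$ and check the condition in polynomial time. Then apply Lemma 3 to the system consisting of (1), $e(\pi)\ge1$ for $\pi\in U$, and $e(\pi)=0$ for $\pi\notin U$.

Suppose that $S$ has no fork. Let $\bar e$ be obtained from $e$ by exchanging inputs and outputs. Then $m\overset{e}{\Rightarrow}m'$ if and only if $m'\overset{\bar e}{\Rightarrow}m$, and $\bar e$ contains no join. So being a run is again equivalent to (1) together with a polynomial-time condition on $U$, and the same algorithm applies. ∎

### C.2 Monotone Shapes

*Proof of the upper bound in Theorem 6(2).* The total number of atoms changes monotonically along a run. On a run from $m$ to $m'$ it is therefore at most $B=\max(\|m\|_1,\|m'\|_1)$. There are at most $(B+1)^{|\mathcal A||\mathcal R|}$ markings within this bound, which is exponential.

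Form the graph of these markings, with an edge of weight $-(\pi,\pi)$ for each step by a single process $\pi$. Attach it to $G_\Phi$ by an edge of weight $0$ from $t$ to $m$. The sequent is valid exactly when some walk from $s$ to $m'$ has weight $0$. By Lemma 12, a valid sequent has a witness $e$ with exponential entries.

Guess $e$ in binary and verify $(e,e)\in[\![\Phi]\!]$ by Lemma 2. Then guess the run one process at a time, storing only the current marking and the unused part of $e$. This takes nondeterministic polynomial space, and Savitch's theorem gives PSPACE. ∎

### C.3 Arbitrary Shapes

A vector addition system with states (VASS) is a finite graph whose edges add integer vectors to counters that must stay nonnegative. Reachability between two given configurations is in the class Ackermann [17] and is hard for it [8, 16]. This class is closed under primitive recursive reductions.

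*Proof of the upper bound in Theorem 6(3).* Use $d$ counters for requests and offers, and one counter for each atom. The VASS first follows $G_\Phi$ from $s$ to $t$, adding the weights to the first $d$ counters. It then moves to a new state $t'$. For each $\pi\in P$, there is a cycle of two edges through $t'$ and a fresh state. The first edge subtracts $(\pi,\pi)$ and $\mathrm{pre}(\pi)$, and the second adds $\mathrm{post}(\pi)$.

The sequent is valid exactly when $(t',0,m')$ is reachable from $(s,0,m)$. The construction takes exponential time. ∎

## Appendix D. Lower Bounds

### D.1 Two Kinds of Resources

*Proof of Theorem 4.* We reduce from three-dimensional matching [14]. An instance consists of disjoint sets $V_0,V_1,V_2$ of equal size and a set $E\subseteq V_0\times V_1\times V_2$. It asks whether some triples of $E$ cover every element exactly once.

Let $V_3$ be a disjoint copy of $V_0$. Extend each $\tau\in E$ to $(\tau_0,\tau_1,\tau_2,\tau_3)$, where $\tau_3$ is the copy of $\tau_0$. Indices are taken modulo $4$. Let $r_i=\mathtt k$ for even $i$ and $r_i=\mathtt l$ for odd $i$. The agents are the elements of the sets $V_i$ and of $E$. Define the transfers

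$$u_{\tau,i}=\tau_i\xmapsto{r_i}\tau,\qquad w_{\tau,i}=\tau\xmapsto{r_i}\tau_{i+1}.$$

For all $\tau$ and $i$, agent $\tau$ has the rule $\{w_{\tau,i}\}\triangleleft\{u_{\tau,i}\}$, and agent $\tau_{i+1}$ has the rule $\{u_{\tau,i+1}\}\triangleleft\{w_{\tau,i}\}$. Each agent in $V_i$ owns just one $r_i$ in $st$, and just one $r_{i-1}$ in $st'$. Each agent in $E$ owns two kiwis and two lemons in both allocations.

The $8|E|$ transfers are distinct. Each is offered by exactly one rule and requested by exactly one rule, and the eight rules associated with $\tau$ form a cycle. So the agreements are exactly the multisets of these transfers in which, for each $\tau$, the eight transfers of $\tau$ have a common multiplicity $n_\tau$.

An agent $a\in V_i$ never receives $r_i$. The state equation at the atom $r_i@a$ therefore says that

$$\sum_{\tau:\ \tau_i=a}n_\tau=1.$$

So every agreement satisfying (1) gives a matching. Conversely, a matching gives an agreement $e$ satisfying (1). In it, each agent in $V_i$ sends one $r_i$, and each agent in $E$ sends at most two copies of each resource. Hence $st\xrightarrow{e}st'$.

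Steps are runs and runs satisfy (1), so Theorem 1 gives the claim both with and without (Cut). ∎

This also proves the lower bound in Theorem 6(1).

*Proof of Corollary 8.* For transfers, the graph condition of Proposition 13 says exactly that the exchange is backed. The first statement follows from this and Theorem 1. For the second, membership in NP is Lemma 3 applied to (1). Hardness follows from the reduction above, in which an agreement satisfying (1) exists exactly when a matching does. ∎

### D.2 Joins and Forks

In the remaining reductions there is one agent. The left side of the sequent consists of a state and of formulas $!\pi$. By Theorem 1, validity with (Cut) then means that the target marking can be reached using these processes any number of times. We use a fresh atom $z$ to pad processes to the allowed shapes. Inside a process, $z^k$ stands for $k$ copies written out.

*Proof of the lower bound in Theorem 6(2).* The set $S$ contains a shape $(i,j)$ with $i,j\ge2$. Indeed, take a join if no shape decreases the number of atoms, and a fork if no shape increases it. Assume first that $i\le j$.

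Take a deterministic polynomial-space Turing machine for a PSPACE-complete language, and an input word. We may assume that it accepts by halting in state $f$, with a blank tape and the head on cell $1$. Let $H$ be an exponential bound on the number of its configurations.

Use an atom $h_{q,k}$ for "the state is $q$ and the head is on cell $k$", and an atom $c_{k,a}$ for "cell $k$ contains $a$". Each move of the machine becomes a process

$$h_{q,k}\otimes c_{k,a}\otimes z^{i-2}\multimap h_{q',k'}\otimes c_{k,a'}\otimes z^{j-2}.$$

Add an idle move of the same form for state $f$ reading a blank on cell $1$. The initial marking is the initial configuration with $i-2$ copies of $z$. The target is the accepting configuration with $i-2+H(j-i)$ copies of $z$, written as a power.

Erasing $z$ from a run to the target gives an accepting computation. Conversely, an accepting computation can be extended by idle moves to exactly $H$ moves. The number of copies of $z$ never falls below $i-2$, so this gives a run to the target.

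If $i>j$, carry out the construction for $(j,i)$, reverse every process, and exchange the initial and target markings. ∎

*Proof of the lower bound in Theorem 6(3).* We reduce from VASS reachability. By subdividing and adding edges, we may assume that each edge increments one counter, decrements one counter, or changes none. We may also assume that the question is whether $(q_f,0)$ is reachable from $(q_0,0)$.

Use an atom for each state and for each counter. Let $(i,j)\in S$ be a join and $(i',j')\in S$ a fork. An edge from $q$ to $q'$ becomes

$$\begin{aligned}
q\otimes c\otimes z^{i-2}&\multimap q'\otimes z^{j-1}&&\text{if it decrements }c,\\
q\otimes z^{i'-1}&\multimap q'\otimes c\otimes z^{j'-2}&&\text{if it increments }c,\\
q&\multimap q'&&\text{otherwise.}
\end{aligned}$$

Add the *padding process* $z^a\multimap z^b$ for every $(a,b)\in S$. Let $K$ be the largest number occurring in $S$. The initial state is $q_0\otimes z^K$ and the target is $q_f\otimes z^K$. Erasing $z$ and the padding processes from a run between them gives a run of the VASS from $(q_0,0)$ to $(q_f,0)$.

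For the converse, let $D=\{b-a:(a,b)\in S\}$. Since $S$ is not monotone, $D$ contains numbers $\alpha>0$ and $-\beta<0$. The finite sums of elements of $D$ form a group. Indeed, for $n\in D$ we have $-n=(\beta-1)n+n(-\beta)$ if $n>0$, and $-n=(\alpha-1)n+|n|\alpha$ if $n<0$.

Take a run of the VASS with $\ell$ edges. First repeat a padding process of difference $\alpha$ until there are at least $(\ell+1)K$ copies of $z$. Then simulate the run, each edge consuming at most $K$ copies. We reach the marking consisting of $q_f$ and some number $L\ge K$ of copies of $z$.

Every process changes the total number of atoms by an element of $D$. So $L-K$ is a sum of elements of $D$, and by the group property so is $K-L$. Perform the corresponding padding processes, starting with those of nonnegative difference. The number of copies of $z$ first rises from $L$ and then falls to $K$. It is never below $K$, so each of these processes is enabled, and the run ends in the target marking. ∎
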